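\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\renewcommand{\hat}{\widehat}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The least favorable distributions of the least-squares test of discrete convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least-squares test of convexity of a probability mass function on $\NN$ is calibrated under the triangular distribution. We show that it is asymptotically valid uniformly over convex distributions of any support, away from the point mass, and we characterize the sequences along which it attains its nominal level. Besides small perturbations of triangular distributions, these include all bounded convex shapes on $S$ points when $n^{2/5}\ll S\ll n$. Near such shapes the test is asymptotically minimax, with the exact constant.
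\end{abstract}

\section{The testing problem}\label{sec:pb}

Convexity of a probability mass function (pmf) is the assumption behind the species richness estimator of \cite{DHKR15}. \cite{BDK18} proposed to test it through the convex least-squares estimator of \cite{DHKR13}, and one of their two calibrations has no tuning parameter. For a fixed pmf with finite support, they prove that its Type I error is asymptotically at most the nominal level, with equality at triangular pmfs, and they remark that there might be other least favorable cases. Later work on testing convexity and $k$-monotonicity also considers a fixed finite support \citep{GH18,BD24}. In that framework, \cite{BD24} describe the test as conservative at every pmf that is not triangular. For the related problem of testing concavity of a distribution function, \cite{Beare} shows that the uniform law is least favorable. Large supports have been studied for other tests of shape constraints, with the aim of bounding the order of the sample size \citep{ADK,CDGR}.

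We ask which convex pmfs are least favorable when the pmf may depend on the sample size and have any support, finite or not. We give a necessary and sufficient condition. It shows that a least favorable pmf need not resemble a triangle, and can have a knot at every integer.

Let $X_1,\dots,X_n$ be i.i.d.\ on $\NN=\{0,1,\dots\}$, with empirical pmf $p_n$ and maximum $S_n$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\ell_2(\NN)$, and
$$\Delta_hf(k)=f(k-h)-2f(k)+f(k+h),\qquad \Delta=\Delta_1 .$$
A sequence $f$ is convex if $\Delta f(k)\ge0$ for all $k\ge1$, and its knots are the points where $\Delta f(k)>0$. Let $\cC$ be the cone of convex sequences in $\ell_2(\NN)$; they are nonnegative and nonincreasing. We use two facts from \citet[Theorems 1 and 4 of the arXiv version]{DHKR13}. The projection $\hat p_n$ of $p_n$ onto $\cC$ is a pmf. Moreover, every convex pmf is a mixture of triangular ones:
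\begin{equation}\label{eq:mix}
p=\sum_{r\ge1}\pi_r\cT_r,\qquad \cT_r(k)=\frac{2(r-k)_+}{r(r+1)},\qquad \pi_r=\frac{r(r+1)}2\,\Delta p(r).
\end{equation}

The test statistic is $T_n=\sqrt n\|p_n-\hat p_n\|$. For a pmf $q$, put $\Gamma(q)=\operatorname{diag}(q)-qq^T$. Given the data, let $g_n$ be centered Gaussian with covariance $\Gamma(p_n)$, let $\widetilde T_n$ be its squared distance to the set of convex functions on $\{0,\dots,S_n+1\}$, and let $\tilde t_{n,\alpha}$ be the conditional $(1-\alpha)$-quantile of $\widetilde T_n$. The test of \citet[Section 3]{BDK18}, with both sides written on the squared scale, has rejection probability
$$\beta_n(q)=P_q\big(T_n^2>\tilde t_{n,\alpha}\big).$$
We fix $\alpha\in(0,1/2)$. With $\Phi$ the standard normal distribution function, put $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)>0$. Theorem 3.1 of that paper gives
\begin{equation}\label{eq:tri}
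\beta_n(\cT_r)\to\alpha\quad\text{for every fixed }r\ge2.
\end{equation}
(The limit law of $T_n$ under $\cT_r$ has an atom at zero, of mass at most $1/2$. It plays no role for $\alpha<1/2$.)

From now on $p$ denotes a convex pmf that may depend on $n$. We call the sequence $p$ \emph{least favorable} if $\beta_n(p)\to\alpha$. All asymptotic statements below also hold along subsequences of sample sizes.

\section{Computing the level on a large support}\label{sec:level}

Fitting a convex pmf lowers the sum of squares by
$$D_n=n\|p_n-p\|^2-T_n^2\ge0 .$$
Let $d_n(p)=E_pD_n$. To describe its size we use a local bandwidth, in the spirit of \cite{CLX}. Put
$$\tau(k,h)=\max\Big\{\sqrt{\frac{p(k)}{nh}},\ \frac1{nh}\Big\}.$$
Let $h(k)$ be the smallest $h\in\{1,\dots,k\}$ with $\Delta_hp(k)>\tau(k,h)$, and let $h(k)=k+1$ if there is none. This is the width at which the curvature of $p$ around $k$ exceeds the sampling noise. Define
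$$W_n(p)=\sum_{k\ge0}\frac{p(k)}{h(k)},$$
so that $p(0)\le W_n(p)\le1$.

\begin{theorem}\label{theo:level}
There are absolute constants $c,C>0$ such that $cW_n(p)\le d_n(p)\le CW_n(p)$ for all $n$ and all convex pmfs with $p(0)\le1/2$. If $p(0)=o(\|p\|+n^{-1/2})$, then
\begin{equation}\label{eq:level}
\beta_n(p)=\bar\Phi\left(z_\alpha\sqrt{1+\frac1{n\|p\|^2}}+\frac{d_n(p)}{\sqrt2\,\|p\|}\right)+o(1).
\end{equation}
\end{theorem}

The formula displays two separate causes of conservativeness. In sparse tables the Gaussian calibration overstates the variance of $T_n^2$. When the curvature is visible in the data, the fit absorbs more noise than the calibration allows for.

Normal limits for quadratic statistics of large multinomial tables are classical; see \cite{Kim} and the references there. The fluctuations of the Gaussian counterpart of $D_n$ are studied by \cite{HSS}.

\section{Identifying the least favorable hypotheses}\label{sec:lfh}

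Let $H^2(p,q)=\sum_k(\sqrt{p(k)}-\sqrt{q(k)})^2$, and put
$$\delta_n(p)=\inf_{r\ge2}\Big\{nH^2(p,\cT_r)+\frac rn\Big\},\qquad
\delta'_n(p)=\frac{W_n(p)}{\|p\|}+\frac1{n\|p\|^2}.$$
Our main result makes no assumption on the support, the tail or the knots of $p$. It leaves out only the sequences that approach the point mass at zero.

\begin{theorem}\label{theo:main}
Let $p$ be any sequence of convex pmfs with $\limsup_n p(0)<1$. Then $\limsup_n\beta_n(p)\le\alpha$, and
$$\beta_n(p)\to\alpha\quad\Longleftrightarrow\quad\min\{\delta_n(p),\delta_n'(p)\}\to0 .$$
\end{theorem}

In particular, for every $a\in(0,1)$ the supremum of $\beta_n$ over all convex pmfs with $p(0)\le a$ tends to $\alpha$. For a fixed pmf that is not triangular, with finite or infinite support, $\limsup_n\beta_n(p)<\alpha$. The condition $\delta_n(p)\to0$ describes sequences that the data cannot tell from triangular ones. The condition $\delta_n'(p)\to0$ gives a second family, which contains pmfs of every shape.

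\begin{corollary}\label{cor:window}
If $n^{1/5}p(0)=o(\|p\|)$ and $n\|p\|^2\to\infty$, then $\delta_n'(p)\to0$. In particular, fix $M<\infty$ and let $n^{2/5}\ll S\ll n$. Then $\beta_n(p)\to\alpha$ uniformly over the convex pmfs that vanish outside $\{0,\dots,S\}$ and satisfy $p(0)\le M/S$.
\end{corollary}

On the second family the test is also optimal. Fix $\theta>0$ and $M>\sqrt2\,\theta$, and let $\mathcal A_n$ be the set of pmfs $q$ such that
$$q\le2p,\qquad n\|q-p\|^2\le M\|p\|,\qquad n\dist^2(q,\cC)\ge\sqrt2\,\theta\|p\| .$$

\begin{theorem}\label{theo:power}
Assume that $\delta_n'(p)\to0$. Then
$$\inf_{q\in\mathcal A_n}\beta_n(q)\to\bar\Phi(z_\alpha-\theta).$$
Moreover, every sequence of tests $\psi_n$ with $\limsup_nE_p\psi_n\le\alpha$ satisfies
$$\limsup_n\inf_{q\in\mathcal A_n}E_q\psi_n\le\bar\Phi(z_\alpha-\theta).$$
\end{theorem}

The competitors $\psi_n$ may depend on $p$, and they need to hold their level only at $p$. Hence no minimax power is lost by testing the whole class of convex pmfs instead of the single pmf $p$. Sharp constants of this form are known for simple null hypotheses \citep{IS,Kipnis}, and the random-sign prior in our proof comes from that literature.

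\section{Examples}\label{sec:ex}

\emph{Geometric pmfs.} Let $p(k)=(1-e^{-1/S})e^{-k/S}$ with $S\to\infty$, so that $\|p\|^2\sim1/(2S)$ and every $k\ge1$ is a knot. Since $\Delta_hp(k)\ge p(k)h^2/S^2$, we have $h(k)\le1+CSn^{-1/5}$ for $k\le S$. Together with \eqref{eq:Wbound} below, this gives
$$c\min\{S^{1/2},n^{1/5}S^{-1/2}\}\le W_n(p)/\|p\|\le Cn^{1/5}S^{-1/2}+o(1).$$
Theorem \ref{theo:level} then yields Table \ref{tab}. The sequence is least favorable if and only if $n^{2/5}\ll S\ll n$. We do not identify the limit when $S\asymp n^{2/5}$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Scale & Limit of $\beta_n(p)$\\ \hline
$1\ll S\ll n^{2/5}$ & $0$\\
$S\asymp n^{2/5}$ & all limit points lie in $(0,\alpha)$\\
$n^{2/5}\ll S\ll n$ & $\alpha$\\
$S/n\to a\in(0,\infty)$ & $\bar\Phi(z_\alpha\sqrt{1+2a})$\\
$S\gg n$ & $0$\\ \hline
\end{tabular}
\caption{Asymptotic Type I error at the geometric pmf with scale $S$.}\label{tab}
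\end{table}

The other test of \cite{BDK18} drops the constraints at the points where $\Delta\hat p_n>v_n$, for some $v_n\gg n^{-1/2}$. Since $\|\hat p_n-p\|\le\|p_n-p\|=O_P(n^{-1/2})$, the two tests agree with probability tending to one when $\max_k\Delta p(k)\le v_n/2$. So for $S\ge n^{1/6}$ the table applies to both tests, whatever the choice of $v_n$.

\emph{Few knots.} Suppose that $p$ has support $\{0,\dots,S\}$ and $K$ knots, that $S\to\infty$, and that $p(0)=O(1/S)$. Then $h(k)$ exceeds the distance from $k$ to the set formed by $0$ and the knots. Hence
\begin{equation}\label{eq:few}
\delta_n'(p)=O\big(KS^{-1/2}\log S+S/n\big).
\end{equation}
Such a sequence is least favorable as soon as $K\log S\ll\sqrt S$ and $S\ll n$, even if $n$ is so large that every knot can be detected.

\emph{Perturbed triangles.} By Theorem \ref{theo:main}, when $\varepsilon_n\to0$ the sequence $(1-\varepsilon_n)\cT_6+\varepsilon_n\cT_5$ is least favorable if and only if $\varepsilon_n=o(n^{-1/2})$. For $(1-\varepsilon_n)\cT_6+\varepsilon_n\cT_7$ the condition is $\varepsilon_n=o(1/n)$, because one observation at $6$ changes the calibration.

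\section{Proofs}

Below, $c$ and $C$ are positive absolute constants unless stated otherwise. Intervals are sets of integers, and $q(I)=\sum_{k\in I}q(k)$. For a sequence $x$ and a set $\cV$ of sequences, put
$$D(x,\cV)=\sup_{v\in\cV}\big(2\langle x,v\rangle-\|v\|^2\big).$$
This equals $\|x\|^2-\dist^2(x,\cV)$ when $x\in\ell_2$. Let $\cK[b,b']$ be the set of sequences that are convex on $[b,b']$ and vanish elsewhere; it is $\{0\}$ if $b>b'$. Thus
$$D_n=nD(p_n-p,\cC-p),\qquad \widetilde T_n=\|g_n\|^2-D(g_n,\cK[0,S_n+1]).$$
A centered Gaussian sequence with covariance $\Gamma(q)$ can be written
\begin{equation}\label{eq:rep}
g=w-q\sum_kw(k),\qquad w(k)=\sqrt{q(k)}\,Z_k,
\end{equation}
with i.i.d.\ standard normal $Z_k$. For an interval $I$ with left end $a$, let $M_I(x)=\max_{b\in I}|\sum_{k=a}^bx(k)|$. If the sample is drawn from $q$, then
\begin{equation}\label{eq:M}
nEM_I(p_n-q)^2\le Cq(I),\quad EM_I(p_n-q)\le2q(I),\quad EM_I(g)^2\le Cq(I).
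\end{equation}
The first bound follows from symmetrization and Doob's inequality, the second from $M_I(p_n-q)\le p_n(I)+q(I)$, and the third from \eqref{eq:rep} and Doob's inequality.

\subsection{Preparatory lemmas}

Let $U$ be a finite interval or $\NN$. Let $\ell:U\to\{1,2,\dots\}$ be $1$-Lipschitz, with $[k-\ell(k)+1,k+\ell(k)-1]\subset U$ for all $k\in U$. Cut $U$ from left to right into \emph{blocks}
$$I=[a,a+L-1],\qquad L=\max\{1,\lfloor\ell(a)/8\rfloor\}.$$
The letters $a$ and $L$ always refer to the block at hand. For $k\in I$ we have $\ell(k)/18\le L\le\ell(k)$.

\begin{lemma}\label{lem:block}
If $f$ and $f+v$ are convex on $U$, and $x,v\in\ell_2(U)$, then
$$|\langle x,v\rangle|\le C\Big(\sum_I\frac{M_I(x)^2}L\Big)^{1/2}\|v\|+C\sum_{I:L\ge2}M_I(x)\,\Delta_{2L}f(a).$$
\end{lemma}

\noindent\textbf{Proof:} Put $I^*=[a-L,a+2L-1]$ if $L\ge2$, and $I^*=I$ otherwise. If $k\in I^*$, then $L\asymp\ell(k)$ and $I$ lies within distance $C\ell(k)$ of $k$. As the blocks are disjoint, each $k$ belongs to at most $C$ of the sets $I^*$.

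Let $L\ge2$, let $\psi$ be convex on $I^*$, and put $y=\|\psi1_{I^*}\|/\sqrt L$. We claim that $\max_I|\psi|$ and the total variation of $\psi$ on $I$ are at most $Cy$. This is clear for $L=2$. For $L\ge3$, any $\lfloor L/3\rfloor$ points of $I^*$ include one where $|\psi|\le Cy$. So on each side of $I$ there are two such points at distance at least $L/3$ from each other. By convexity the slopes of $\psi$ on $I$ lie in $[-Cy/L,Cy/L]$. Since $|\psi|\le y$ somewhere in $I$, the claim follows.

Let $l$ be a supporting line of $f$ at $a$. Then $0\le f-l\le\Delta_{2L}f(a)$ on $I^*$. Apply the claim to $f+v-l$ and to $f-l$, and sum by parts. This gives
$$\Big|\sum_{k\in I}x(k)v(k)\Big|\le CM_I(x)\Big(\frac{\|v1_{I^*}\|}{\sqrt L}+\Delta_{2L}f(a)\Big).$$
For $L=1$ the same bound holds without the last term. Sum over the blocks and use the Cauchy--Schwarz inequality. \hfill$\Box$

\begin{lemma}\label{lem:interval}
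(i) If $\nu$ is nonincreasing and $EM_I(x)^2\le\nu(I)$ for all intervals $I$, then $ED(x,\cK[b,b'])\le C\nu(b)^{1/3}\|\nu\|^{2/3}$.

(ii) If the sample is drawn from a pmf $q\le2p$, then for all $m\ge0$,
$$ED(g_n,\cK[m,S_n+1])\le C\big(n^{-1}+p(m)^{1/3}\|p\|^{2/3}\big).$$
\end{lemma}

\noindent\textbf{Proof:} Use Lemma \ref{lem:block} with $f=0$ and $\ell(k)=1+\min(k-b,b'-k)$. Whether or not $\nu$ is monotone, we obtain
\begin{equation}\label{eq:ends}
ED(x,\cK[b,b'])\le C\sum_{k=b}^{b'}\nu(k)\Big(\frac1{k-b+1}+\frac1{b'-k+1}\Big).
\end{equation}
If $\nu$ is nonincreasing, the second sum is at most the first by rearrangement. By H\"older's inequality the first is at most $C(\sum_{k\ge b}\nu(k)^3)^{1/3}$. This proves (i).

For (ii), apply \eqref{eq:ends} conditionally on the data, with $\nu=Cp_n$. The expectation of the first sum is bounded as in (i). The expectation of the second is $CE[1_{\{X_1\ge m\}}/(S_n-X_1+2)]$. Let $S'=\max_{i\ge2}X_i$. The event $X_1>S'$ has probability at most $1/n$. Its complement contributes at most $CE\sum_{k=m}^{S'}p(k)/(S'-k+2)$, which is again bounded as in (i). \hfill$\Box$

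\begin{lemma}\label{lem:upper}
Let $x$ be a random element of $\ell_2$ with $nEM_I(x)^2\le Kp(I)$ and $EM_I(x)\le Kp(I)$ for all intervals $I$. There are random variables $\Xi,\Theta\ge0$ such that
$$|\langle x,v\rangle|\le\Xi\|v\|+\Theta\ \text{ for all }v\in\cC-p,\qquad nE(\Xi^2+\Theta)\le C_KW_n(p),$$
where $C_K$ depends only on $K$. In particular $D(x,\cC-p)\le\Xi^2+2\Theta$.
\end{lemma}

\noindent\textbf{Proof:} We first show that
\begin{equation}\label{eq:slow}
h(k)\le h':=4\big(h(j)+|j-k|\big)\quad\text{for all }j,k.
\end{equation}
We may assume that $h'\le k$, which forces $h(j)\le j$. The identity
\begin{equation}\label{eq:tent}
\Delta_hp(k)=\sum_i(h-|i-k|)_+\,\Delta p(i)
\end{equation}
gives $\Delta_{h'}p(k)\ge\Delta_{h(j)}p(j)>\tau(j,h(j))$. If $p(k)\le2p(j)$, the last quantity is at least $\tau(k,h')$, and we are done. Otherwise $j>k$, and convexity gives $p(k-h')-p(k)\ge4(p(k)-p(j))\ge2p(k)$. Hence $\Delta_{h'}p(k)\ge p(k)>0$. Since also $\Delta_{h'}p(k)>1/(nh')$, we again have $\Delta_{h'}p(k)>\tau(k,h')$.

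By \eqref{eq:slow}, the $1$-Lipschitz function $\ell(k)=\min_j(h(j)+|j-k|)$ satisfies $\ell\le h\le4\ell$. Use its blocks on $U=\NN$. Then $L\asymp h(k)$ for $k\in I$. The value $p(a)$ is at most the average of $p$ over the preceding block, so
$$\sum_I\frac{p(I)}L\le\sum_Ip(a)\le p(0)+\sum_I\frac{p(I)}L\le CW_n(p).$$
If $L\ge2$, then $2L<h(a)$, so $\Delta_{2L}p(a)\le\tau(a,2L)$. The two moment assumptions give $\tau(a,2L)\,EM_I(x)\le C_Kp(a)/n$. Now apply Lemma \ref{lem:block} with $f=p$. \hfill$\Box$

\begin{lemma}\label{lem:anti}
Let $Y_1,\dots,Y_n$ be i.i.d.\ in $[0,1]$ with $P(Y_1>0)\le1/2$, and let $0\le m\le nP(Y_1\ge1/2)$. Then, for an absolute constant $c_1>0$, the sum $V=\sum_i(Y_i-EY_i)$ satisfies
$$P\big(V\ge c_1\max(\sqrt m,1)\big)\ge c_1\min(m,1).$$
\end{lemma}

\noindent\textbf{Proof:} Let $\omega^2=EV^2$. Since $(EY_1)^2\le EY_1^2/2$, we have $EY_1\le\omega$ and $nP(Y_1\ge1/2)\le8\omega^2$. If $\omega\ge1/16$, then $EV^4\le3\omega^4+\omega^2\le C\omega^4$. Hence $EV_+=E|V|/2\ge c\omega$, and the Paley--Zygmund inequality gives $P(V\ge c\omega)\ge c$.

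If $\omega<1/16$, then $m<1$. Consider the $n$ disjoint events
$$\Big\{Y_i\ge\tfrac12,\quad \max_{j\ne i}Y_j<\tfrac12,\quad \sum_{j\ne i}(Y_j-EY_j)\ge-\tfrac14\Big\}.$$
Each has probability at least $P(Y_1\ge1/2)(1-8\omega^2-16\omega^2)\ge m/(2n)$, and each implies $V\ge1/8$. \hfill$\Box$

\begin{lemma}\label{lem:lower}
If $p(0)\le1/2$, then $d_n(p)\ge cW_n(p)$.
\end{lemma}

\noindent\textbf{Proof:} We build a random $v\in\cC-p$ that is well correlated with $p_n-p$. Use the blocks from the proof of Lemma \ref{lem:upper}, and write $a_I=a$, $h_I=h(a)$ and $\tau_I=\tau(a,h_I)$. Then $L\le h_I\le CL$ and $W_n(p)\le C\sum_Ip(I)/h_I$.

Call a block \emph{regular} if $20h_Ip(0)\le1$ and $p(a+2h_I)\ge p(a)/2$. The blocks that violate the first condition contribute at most $20p(0)$ to the last sum. If a block violates the second, convexity gives $p(a)\le4h_I(p(a)-p(a+1))$, so that $p(I)/h_I\le4L(p(a)-p(a+1))$. This is at most $4p(0)$ for the first block. For any other block it is at most $C(p(a^-)-p(a))$, where $a^-$ is the left end of the preceding block, since adjacent blocks have comparable lengths. These terms telescope, and therefore
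\begin{equation}\label{eq:regular}
W_n(p)\le Cp(0)+C\sum_{I\text{ regular}}p(I)/h_I.
\end{equation}
The choice $v=(p_n(0)-p(0))_+1_{\{0\}}$ and Lemma \ref{lem:anti} show that $d_n(p)\ge cp(0)$. It remains to bound the sum in \eqref{eq:regular} over an arbitrary finite family of regular blocks, to which we now restrict attention.

If $h_I\le a$, put $\mu_I(i)=(h_I-|i-a|)_+\Delta p(i)/\Delta_{h_I}p(a)$, which is a probability by \eqref{eq:tent}. If $h_I=a+1$, let $\mu_I$ be the point mass at $0$. Define
$$\phi_I(k)=\sum_i\mu_I(i)\Big(1-\frac{|k-i|}{4h_I}\Big)_+ .$$
Then $0\le\phi_I\le1$, $\phi_I\ge1/2$ on $I$, and $\phi_I(k)=0$ for $|k-a|\ge5h_I$. Moreover $\Delta\phi_I(i)\ge-\mu_I(i)/(2h_I)$ for $i\ge1$. We claim that, for a small absolute constant $\varepsilon>0$ and all $b_I\in[0,\varepsilon\tau_I]$,
\begin{equation}\label{eq:bumps}
p+\sum_Ib_I\phi_I\in\cC,\qquad\Big\|\sum_Ib_I\phi_I\Big\|^2\le C\sum_Ih_Ib_I^2 .
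\end{equation}
Let $f\ge0$ have Hardy--Littlewood maximal function $f^*$. Then $\langle\phi_I,f\rangle\le C\langle1_I,f^*\rangle$ and $\|f^*\|\le C\|f\|$. The second assertion follows by duality, as the blocks are disjoint.

For the first, fix $i\ge1$. Consider the blocks with $h_I\le a_I$ and $e_I:=h_I-|i-a_I|>0$, and let $J$ be one of them with the smallest $h_J$. Each of these blocks satisfies
\begin{equation}\label{eq:pack}
e_I\tau_I\le4h_J\,\Delta_{h_I}p(a_I).
\end{equation}
This is clear if $e_I\le4h_J$. Otherwise $h_I-|j-a_I|\ge e_I/2$ whenever $|j-a_J|<h_J$, so \eqref{eq:tent} gives
$$\Delta_{h_I}p(a_I)\ge\frac{e_I}{2h_J}\Delta_{h_J}p(a_J)\ge\frac{e_I\tau_J}{2h_J}.$$
Since $a_J\le a_I+2h_I$ and $I$ is regular, $\tau_J\ge\tau_I/\sqrt2$. This proves \eqref{eq:pack}. For each $m$, at most $C$ of the blocks considered have $h_I\in[2^m,2^{m+1})$, because they are disjoint, have length at least $c2^m$, and lie within distance $C2^m$ of $i$. Therefore
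$$\sum_I\frac{b_I\mu_I(i)}{2h_I}\le2\varepsilon\,\Delta p(i)\sum_I\frac{h_J}{h_I}\le C\varepsilon\,\Delta p(i),$$
which proves \eqref{eq:bumps}.

Finally, put $m_I=np(I)$ and $t_I=\max(\sqrt{m_I},1)/(nh_I)\le\tau_I$. By regularity $P(\phi_I(X_1)>0)\le1/2$. By Lemma \ref{lem:anti}, the event $E_I=\{\langle p_n-p,\phi_I\rangle\ge c_1h_It_I\}$ has probability at least $c_1\min(m_I,1)$. Take $v=\varepsilon\sum_It_I1_{E_I}\phi_I$. After decreasing $\varepsilon$ if necessary, \eqref{eq:bumps} yields
$$d_n(p)\ge n(2c_1\varepsilon-C\varepsilon^2)\sum_Ih_It_I^2P(E_I)\ge c\sum_I\frac{p(I)}{h_I}.$$
This completes the proof. \hfill$\Box$

\medskip
We turn to limit laws. Put $s=(\|p\|^2+1/n)^{1/2}$ and $b_n=(1-\|p\|^2)/s$, and note that $ns\ge\sqrt n$. Every subsequence has a further subsequence along which
\begin{equation}\label{eq:sub}
s\to s_*,\qquad\frac1{ns^2}\to\rho\in[0,1],\qquad\frac{p(k)}s\to\lambda(k)\ \text{ for all }k .
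\end{equation}
Then $\lambda\in\cC$ and $\sigma^2:=2(1-\rho-\|\lambda\|^2)\ge0$. If $s_*>0$, then $\lambda$ is summable and $\rho=\sigma=0$, by dominated convergence and the bound $p(k)\le1/(k+1)$. Let $G$ be a centered Gaussian sequence with covariance $\operatorname{diag}(\lambda)-s_*\lambda\lambda^T$, the entrywise limit of $\Gamma(p)/s$. Let $Z,Z'$ be standard normal, with $G,Z,Z'$ independent, and put
$$Q=\sum_k\big(G(k)^2-EG(k)^2\big)+\sigma Z .$$
The series converges almost surely. Indeed it converges absolutely if $s_*>0$, and it has independent terms with summable variances if $s_*=0$.

\begin{lemma}\label{lem:clt}
Assume \eqref{eq:sub}, and let the sample be drawn from a pmf $q\le2p$ with $\|q-p\|=o(s)$. Put $\zeta_n=\sqrt{n/s}\,(p_n-q)$ and $\gamma_n=g_n/\sqrt s$. Then $E\|p_n-q\|_\infty^4=o(s^4)$ and, in the sense of finite-dimensional laws,
$$(\|\zeta_n\|^2-b_n,\zeta_n)\Rightarrow(Q,G),\qquad(\|\gamma_n\|^2-b_n,\gamma_n)\Rightarrow(Q+\sqrt{2\rho}\,Z',G).$$
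The second convergence holds conditionally on the data, in probability.
\end{lemma}

\noindent\textbf{Proof:} Binomial moments give $E\|p_n-q\|_\infty^4\le3\|q\|^2/n^2+n^{-3}=o(s^4)$.

\emph{Gaussian sequences.} Let $u$ be a nonrandom sequence of pmfs with $\|u-p\|_\infty=o(s)$ and $\|u\|^2/s^2\to\kappa\in\{1-\rho,1\}$. Let $g$ be centered Gaussian with covariance $\Gamma(u)$. We claim that
\begin{equation}\label{eq:gauss}
\Big(\frac{\|g\|^2-1+\|u\|^2}s,\frac g{\sqrt s}\Big)\Rightarrow\big(Q+\sqrt{2(\kappa-1+\rho)}\,Z',G\big).
\end{equation}
If $s_*>0$, then $u/s\to\lambda$ in $\ell_2$. The claim follows from the convergence of the covariances and the bound $\operatorname{Var}\sum_{k>m}g(k)^2\le2\sum_{k>m}u(k)^2$.

If $s_*=0$, use \eqref{eq:rep} with $u$ in place of $q$. We have $\|g\|^2-\|w\|^2=O_P(s^{3/2})$ and $g(k)-w(k)=O_P(s)$. So the first coordinate in \eqref{eq:gauss} is $\sum_k(u(k)/s)(Z_k^2-1)+o_P(1)$. Choose $m_n\to\infty$ so slowly that $\sum_{k\le m_n}(u(k)/s-\lambda(k))^2\to0$. The sum over $k\le m_n$ converges in $L_2$ to $\sum_k\lambda(k)(Z_k^2-1)$. The rest is independent of it and has variance tending to $2(\kappa-\|\lambda\|^2)$. Its coefficients tend to zero uniformly, because $p$ is nonincreasing. Lyapunov's theorem gives \eqref{eq:gauss}.

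\emph{The sample.} Let $Y_i=1_{\{X_i\}}-q\in\ell_2$ and $\Gamma=\Gamma(q)$. Since $\langle q,p_n-q\rangle=O_P(s^{3/2}n^{-1/2})=o_P(s^2)$, we have $n^{-1}\sum_i\|Y_i\|^2=1-\|p\|^2+o_P(s)$. The same holds for i.i.d.\ centered Gaussian $Y_i$ with covariance $\Gamma$. In view of \eqref{eq:gauss} with $u=q$, it suffices to show that, for each $m$, the limit law of
$$\Big(\frac1{ns}\sum_{i\ne j}\langle Y_i,Y_j\rangle,\ \frac1{\sqrt{ns}}\sum_i\big(Y_i(k)\big)_{k\le m}\Big)$$
is unchanged when the $Y_i$ are replaced one at a time by Gaussian ones. This vector is affine in each $Y_i$. By Lindeberg's argument, the total error for a test function with bounded derivatives up to order three is at most a constant times
\begin{equation}\label{eq:lind}
\sum_i\Big(\frac{E|\langle Y_i,R_i\rangle|^3}{(ns)^3}+\sum_{k\le m}\frac{E|Y_i(k)|^3}{(ns)^{3/2}}\Big),\qquad R_i=\sum_{j\ne i}Y_j,
\end{equation}
where each $Y_j$ may be of either type. For both types and $i\ne j$,
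$$E\langle Y_i,Y_j\rangle^2\le Cs^2,\qquad E\langle Y_i,\Gamma Y_i\rangle^2\le Cs^3,\qquad E\langle Y_i,Y_j\rangle^4\le Cs^2 .$$
Indeed $\operatorname{tr}\Gamma^2\le\|q\|^2$; the original variables satisfy $\|Y_i\|^2\le2$ and $\langle Y_i,\Gamma Y_i\rangle\le q(X_i)+\sum_kq(k)^3$; and the remaining cases follow from Gaussian moment formulas. Conditioning on $Y_i$, we get $E\langle Y_i,R_i\rangle^2\le Cns^2$ and $E\langle Y_i,R_i\rangle^4\le Cn^2s^3$. Hence $E|\langle Y_i,R_i\rangle|^3\le Cn^{3/2}s^{5/2}$. Also $E|Y_i(k)|^3\le Cs$. So \eqref{eq:lind} is $O((ns)^{-1/2})$, and the first convergence follows.

\emph{The calibration.} The first convergence implies that $\|p_n-q\|^2=1/n+o_P(s^2)$. Hence $\|p_n\|^2=s^2(1+o_P(1))=\|p\|^2+o_P(s)$. Apply \eqref{eq:gauss} with $u=p_n$ and $\kappa=1$, along subsequences on which these convergences and $\|p_n-p\|_\infty/s\to0$ hold almost surely. \hfill$\Box$

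\medskip
For a set $\cR$ of positive integers, let $\cV_\cR$ be the cone of finitely supported sequences $v$ with $\Delta v(k)\ge0$ for all $k\ge1$ outside $\cR$. Put $A_\cR=Q-D(G,\cV_\cR)\in[-\infty,\infty)$. For $m\in\cR$, replacing $v(m)$ by $v(m)_+$ maps $\cK[0,m]$ into $\cV_\cR$. Hence
\begin{equation}\label{eq:trunc}
D(G,\cK[0,m])\le D(G,\cV_\cR)+G(m)^2\quad\text{for }m\in\cR.
\end{equation}

\begin{lemma}\label{lem:crit}
Assume \eqref{eq:sub}, and let the sample be drawn from $p$. Suppose that $\Delta G(k)$ has positive variance for some $k\ge1$ outside $\cR$, and that one of the following holds:

(a) $\cR=\{m\}$ and $\lambda(m)=0$, in which case we put $\Omega_n=\{S_n\ge m-1\}$;

(b) $\cR$ is infinite, $\lambda$ is positive and $\sum_{m\in\cR}\lambda(m)^{1/3}<\infty$, in which case $\Omega_n$ is the sure event.

\noindent Then $A_\cR$ is almost surely finite, its $(1-\alpha)$-quantile $t_\cR$ satisfies $P(A_\cR\ge t_\cR)=\alpha$, and
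$$P\big(\Omega_n,\ \tilde t_{n,\alpha}/s-b_n\le t\big)\to0\quad\text{for every }t<t_\cR.$$
\end{lemma}

\noindent\textbf{Proof:} Passing to the limit in \eqref{eq:M} gives $EM_I(G)^2\le C\lambda(I)$. The elements of $\cV_\cR$ are convex between consecutive points of $\cR\cup\{0\}$, and in case (a) $G$ vanishes from $m$ on. So $ED(G,\cV_\cR)<\infty$ by Lemma \ref{lem:interval}(i).

We use the following consequence of the inequality of \cite{Ehrhard}: if $F$ is the distribution function of a convex function of a finite-dimensional Gaussian vector, then $F^{-1}\circ\Phi$ is convex. This property is preserved by weak limits. Let $\cV^j$ consist of the elements of $\cV_\cR$ supported in $[0,j]$. Then $A_\cR$ is the almost sure limit of
$$\dist^2(G1_{[0,j]},\cV^j)-\sum_{k\le j}EG(k)^2+\sigma Z,$$
which is convex in $(G(0),\dots,G(j),Z)$. Hence $A_\cR$ has the law of $\varphi(N)$, where $N$ is standard normal and $\varphi$ is convex and nondecreasing.

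Such a function is strictly increasing except perhaps on an initial half-line, which corresponds to an atom at the lower end of the support. If $\sigma>0$ or $\lambda$ is not summable, then $Q$ is unbounded below and there is no such atom. Otherwise $A_\cR+E\|G\|^2=\dist^2(G,\cV_\cR)\le\|G\|^2$. The lower end of the support of this variable is $0$, and it is attained with probability at most $P(\Delta G(k)\ge0)=1/2$. Thus $\varphi$ is strictly increasing on $(0,\infty)$, so that $t_\cR=\varphi(z_\alpha)$ and $P(A_\cR\ge t_\cR)=\alpha$. Moreover $\varphi(x)\ge t_\cR+b(x-z_\alpha)$ for some $b>0$. For $t<t_\cR$ this gives
\begin{equation}\label{eq:noise}
P\big(A_\cR+\sqrt{2\rho}\,Z'>t\big)\ge\bar\Phi\Big(\frac{bz_\alpha-(t_\cR-t)}{\sqrt{b^2+2\rho}}\Big)>\alpha .
\end{equation}

Fix $t<t_\cR$. By \eqref{eq:noise} there is $\varepsilon>0$ with $P(A_\cR+\sqrt{2\rho}Z'>t+2\varepsilon)>\alpha+3\varepsilon$. Take $m\in\cR$ with $\lambda(m)\le\varepsilon^2$, so that $P(G(m)^2>\varepsilon)\le\varepsilon$. On the event $\{S_n\ge m-1\}$,
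$$\widetilde T_n/s\ge\|\gamma_n\|^2-D(\gamma_n,\cK[0,m])-R_n,\qquad R_n=D(\gamma_n,\cK[m+1,S_n+1]).$$
On that event, by Lemma \ref{lem:clt} and \eqref{eq:trunc}, the conditional probability that $\widetilde T_n/s-b_n>t$ is at least $\alpha+2\varepsilon-P(R_n>\varepsilon\mid X_1,\dots,X_n)-o_P(1)$. Whenever it exceeds $\alpha$, we have $\tilde t_{n,\alpha}/s-b_n>t$. Lemma \ref{lem:interval}(ii) and Markov's inequality therefore give
$$\limsup_nP\big(S_n\ge m-1,\ \tilde t_{n,\alpha}/s-b_n\le t\big)\le C\lambda(m)^{1/3}/\varepsilon^2 .$$
This settles case (a). In case (b), $np(m)\to\infty$ for each $m$, so $P(S_n\ge m-1)\to1$, and we let $m\to\infty$ in $\cR$. \hfill$\Box$

\subsection{Proofs of the main results}

\noindent\textbf{Proof of Theorem \ref{theo:level}:} The bounds on $d_n(p)$ follow from \eqref{eq:M} and Lemmas \ref{lem:upper} and \ref{lem:lower}. To prove \eqref{eq:level} we may assume \eqref{eq:sub}, where now $\lambda=0$, and also that $d_n(p)/s\to d\in[0,\infty]$. By Lemmas \ref{lem:clt} and \ref{lem:interval}(ii), the conditional law of $\widetilde T_n/s-b_n$ tends to $N(0,2)$. Hence
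\begin{equation}\label{eq:quantile}
\tilde t_{n,\alpha}/s-b_n\to\sqrt2\,z_\alpha\quad\text{in probability.}
\end{equation}

The supremum defining $D_n$ is attained at $\hat v=\hat p_n-p$, and $n\|\hat v\|^2\le D_n$ by the projection property. Replacing $X_i$ by an independent copy $X_i'$ lowers $D_n$ by at most $2(\hat v(X_i)-\hat v(X_i'))$. The Efron--Stein inequality gives
$$\operatorname{Var}D_n\le8nE\sum_k(p_n(k)+p(k))\hat v(k)^2\le8E\big[(\|p_n\|_\infty+p(0))D_n\big]\le o(s)\sqrt{ED_n^2},$$
where the last step uses Lemma \ref{lem:clt} and $p(0)=o(s)$. So the standard deviation of $D_n$ is $o(s+d_n(p))$, and $D_n/s\to d$ in probability. Therefore
$$T_n^2/s-b_n=\|\zeta_n\|^2-b_n-D_n/s\Rightarrow\sqrt{2(1-\rho)}\,Z-d .$$
With \eqref{eq:quantile}, this shows that $\beta_n(p)\to\bar\Phi\big((z_\alpha+d/\sqrt2)/\sqrt{1-\rho}\big)$, the limit being $0$ if $\rho=1$ or $d=\infty$. Since $\|p\|/s\to\sqrt{1-\rho}$, this is \eqref{eq:level}. \hfill$\Box$

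\medskip
\noindent\textbf{Proof of Theorem \ref{theo:main}:} We pass to subsequences freely.

\emph{Step 1: sufficiency.} If $\delta_n'(p)\to0$, then $p(0)\le W_n(p)=o(\|p\|)$, and Theorem \ref{theo:level} gives $\beta_n(p)\to\alpha$. If $\delta_n(p)\to0$, then $nH^2(p,\cT_r)\to0$ for some sequence $2\le r=o(n)$. The laws of the sample under $p$ and $\cT_r$ then merge in total variation, so we may take $p=\cT_r$. If $r$ is constant, use \eqref{eq:tri}. If $r\to\infty$, then $\delta_n'(\cT_r)\to0$ by \eqref{eq:few}.

It remains to show that, along a suitable further subsequence of any subsequence, either $\limsup\beta_n(p)<\alpha$ or $\min\{\delta_n(p),\delta_n'(p)\}\to0$. Assume \eqref{eq:sub}. If $\lambda=0$, this follows from Theorem \ref{theo:level}. So let $\lambda\ne0$, let $\cR_0$ be its set of knots, and let $r=\min\cR_0$. Write $A=A_{\cR_0}$. We may assume that $np([r,\infty))\to\mu\in[0,\infty]$.

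\emph{Step 2: an upper bound for the statistic.} At a knot $k$ of $\lambda$ we have $\Delta p(k)\sim s\Delta\lambda(k)\gg\sqrt{s/n}$. So for each $v\in\cV_{\cR_0}$, the sequence $p+\sqrt{s/n}\,v$ is eventually in $\cC$. For a finite set $F\subset\cV_{\cR_0}$ and large $n$, it follows that
\begin{equation}\label{eq:finite}
T_n^2/s-b_n\le\|\zeta_n\|^2-b_n-D(\zeta_n,F)\Rightarrow Q-D(G,F).
\end{equation}
Let $F$ increase to the set of elements of $\cV_{\cR_0}$ with rational entries. This gives
\begin{equation}\label{eq:stat}
\limsup_nP(T_n^2/s-b_n\ge t)\le P(A\ge t)\quad\text{for all }t .
\end{equation}

\emph{Step 3: the effect of a constraint at $r$.} If $\lambda$ has infinitely many knots, let $\cR_1\subset\cR_0\setminus\{r\}$ be infinite with $\sum_{m\in\cR_1}\lambda(m)^{1/3}<\infty$. If it has finitely many but at least two, let $\cR_1=\{\max\cR_0\}$. If $\cR_0=\{r\}$, let $\cR_1=\{r+1\}$. Write $B=A_{\cR_1}$. Then $A\le B$. In the first two cases this holds because $\cR_1\subset\cR_0$. In the third it follows from \eqref{eq:trunc} with $m=r$, as $G$ vanishes from $r$ on.

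Define $u=\cT_1-\cT_r$ if $r\ge2$, $u=\cT_2-\cT_1$ if $r=1$ and $\lambda(1)>0$, and $u=-\cT_1$ otherwise. Then $u\in\cV_{\cR_0}$ and $\Delta u(r)<0$. Moreover $u$ is a Cameron--Martin direction of $G$. In the first two cases $u$ has zero sum and is supported where $\lambda>0$, so $u=\operatorname{Cov}(G,\langle G,u/\lambda\rangle)$. In the last case only $G(0)$ is nonzero, and its variance is $\lambda(0)(1-\lim p(0))>0$. In particular $\Delta G(r)$ has positive variance, and Lemma \ref{lem:crit} applies to $\cR_1$. Put $t_1=t_{\cR_1}$. We claim that
\begin{equation}\label{eq:strict}
P(A\ge t_1)<\alpha .
\end{equation}

Replacing $G$ by $G+yu$, with $y>0$, turns $A$ and $B$ into
$$A^y=Q-D(G,\cV_{\cR_0}-yu),\qquad B^y=Q-D(G,\cV_{\cR_1}-yu).$$
Since $u\in\cV_{\cR_0}$, we have $A^y\le A$. Every $v\in\cV_{\cR_1}-yu$ satisfies $\Delta v(r)\ge y|\Delta u(r)|$, and so $\|v\|\ge y|\Delta u(r)|/\sqrt6$. As $\cV_{\cR_1}$ is a cone, it also satisfies
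$$\langle G,v\rangle\le D(G,\cV_{\cR_1})^{1/2}\|v+yu\|+y|\langle G,u\rangle|\le K\|v\|,$$
where $K$ is a finite random variable that does not depend on $y$. Hence $B^y\to\infty$ almost surely as $y\to\infty$. Since $P(A<t_1)\ge1-\alpha$, we get $P(A^y<t_1\le B^y)>0$ for large $y$. The laws of $G+yu$ and $G$ are equivalent, so $P(A<t_1\le B)>0$. As $P(B\ge t_1)=\alpha$, this proves \eqref{eq:strict}.

\emph{Step 4: the case $\mu=\infty$.} The event $\Omega_n$ attached to $\cR_1$ has probability tending to one. This follows from $\mu=\infty$ if $\cR_1=\{r+1\}$, and from $\lambda(\max\cR_0-1)>0$ if $\cR_1=\{\max\cR_0\}$. Combine Lemma \ref{lem:crit} with \eqref{eq:stat} and let $t\uparrow t_1$. We obtain $\limsup\beta_n(p)\le P(A\ge t_1)<\alpha$.

\emph{Step 5: the case $\mu<\infty$.} Now $\lambda(r)=0$, since $ns\to\infty$. Hence $\cR_0=\{r\}$, $p\to\cT_r$ and $s_*>0$. The assumption on $p(0)$ forces $r\ge2$. Since $\Delta u(1)\ne0$, Lemma \ref{lem:crit} also applies to $\cR_0$, and the corresponding event $\{S_n\ge r-1\}$ has probability tending to one. Put $t_0=t_{\cR_0}$.

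We have $P(S_n<r)\to e^{-\mu}$. Given $S_n<r$, the sample is i.i.d.\ from a pmf $q\le2p$ with $\|q-p\|=O(1/n)$. By Lemma \ref{lem:clt}, the convergence in \eqref{eq:finite} holds conditionally on $S_n<r$. If $\mu>0$, it therefore also holds conditionally on $S_n\ge r$, and so does \eqref{eq:stat}. Use Lemma \ref{lem:crit} with $\cR_0$ on the first event and with $\cR_1$ on the second. This gives
$$\limsup_n\beta_n(p)\le e^{-\mu}\alpha+(1-e^{-\mu})P(A\ge t_1),$$
which is smaller than $\alpha$ when $\mu>0$.

Now let $\mu=0$, and suppose that $\sqrt n\,\Delta p(k)$ is bounded away from zero for some $1\le k<r$. Redefine $u=\cT_k-\cT_r\in\cV_{\cR_0}$. For a small fixed $y>0$, Step 2 remains valid with $\cV_{\cR_0}-yu$ in place of $\cV_{\cR_0}$. So $\limsup\beta_n(p)\le P(A^y\ge t_0)$, where $A^y\le A$. Put $f(x)=\dist^2(x,\cV_{\cR_0})$ and $t'=t_0+E\|G\|^2$. Then $A=f(G)-E\|G\|^2$, and $t'>0$ because $P(A\ge t_0)<1$. For real $b$ we have $f(-bu)=b_+^2f(-u)$, with $f(-u)>0$. So the open set $\{x:f(x+yu)<t'<f(x)\}$ contains a multiple of $u$, which lies in the support of $G$. Hence $P(A^y\ge t_0)<P(A\ge t_0)=\alpha$.

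The only case left is that $\mu=0$ and $\sqrt n\,\Delta p(k)\to0$ for $1\le k<r$. In \eqref{eq:mix} we then have $\pi_k=o(n^{-1/2})$ for $k<r$. Also $\sum_{k>r}\pi_k=o(1/n)$, because $\cT_k([r,\infty))\ge\cT_{r+1}(r)>0$ for $k>r$. Consequently
$$H^2(p,\cT_r)\le\sum_{k<r}\frac{(p(k)-\cT_r(k))^2}{\cT_r(k)}+p([r,\infty))=o(1/n),$$
and $\delta_n(p)\to0$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:window}:} A pmf on $\{0,\dots,S\}$ has $\|p\|^2\ge1/(S+1)$. So both assertions follow from the bound
\begin{equation}\label{eq:Wbound}
W_n(p)\le C\big(n^{1/5}p(0)+p(0)^{1/3}\|p\|^{2/3}\big).
\end{equation}
The power $n^{1/5}$ is the one familiar from risk bounds in convex regression \citep{GS,Bellec}.

The points with $h(k)>k/2$ contribute at most $2\sum_kp(k)/(k+1)$ to $W_n(p)$. By H\"older's inequality this is bounded by the second term. Now fix $j\ge1$, and consider the $k\in[2^j,2^{j+1})$ with $h(k)\le k/2$. Put $u_j=\min(p(0),2^{-j})$, so that $p(k)\le u_j$. The restriction of $\Delta p$ to $(2^{j-1},\infty)$ has total mass
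$$\kappa_j=p(2^{j-1})-p(2^{j-1}+1)\le Cu_j2^{-j},$$
by convexity. Let $f_j^*$ be the maximal function of this restriction. By \eqref{eq:tent},
$$\sqrt{p(k)/(nh(k))}<\Delta_{h(k)}p(k)\le2h(k)^2f_j^*(k),$$
so $p(k)/h(k)\le Cn^{1/5}u_j^{4/5}f_j^*(k)^{2/5}$. By the weak-type maximal inequality, the $i$th largest value of $f_j^*$ is at most $C\kappa_j/i$. These points therefore contribute at most
$$Cn^{1/5}u_j^{4/5}2^{3j/5}\kappa_j^{2/5}\le Cn^{1/5}u_j^{6/5}2^{j/5}.$$
The sum over $j$ is at most $Cn^{1/5}p(0)$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{theo:power}:} Here \eqref{eq:sub} holds with $\lambda=0$ and $\rho=0$. Moreover $s\sim\|p\|$ and $W_n(p)=o(s)$.

\emph{Power of the test.} Let the sample be drawn from a pmf $q\le2p$ with $n\|q-p\|^2\le M\|p\|$. Lemma \ref{lem:clt} applies, and \eqref{eq:quantile} holds with the same proof. Put $x=p_n-q$. We have $E\langle x,q-p\rangle^2\le2p(0)\|q-p\|^2/n=o(s^2/n^2)$. By Lemma \ref{lem:upper}, for all $f\in\cC$,
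$$\big|\,\|p_n-f\|^2-\|x\|^2-\|q-f\|^2\big|\le2|\langle x,q-p\rangle|+2\Xi\big(\|q-f\|+\|q-p\|\big)+2\Theta,$$
with $\Xi^2+\Theta=o_P(s/n)$. Minimizing over $f$ gives $T_n^2=n\|x\|^2+n\dist^2(q,\cC)+o_P(s)$. So the statistic $V_n=(T_n^2/s-b_n)/\sqrt2$ satisfies
\begin{equation}\label{eq:shift}
V_n-\frac{n\dist^2(q,\cC)}{\sqrt2\,\|p\|}\Rightarrow N(0,1).
\end{equation}
This holds for every such sequence $q$, hence uniformly. With \eqref{eq:quantile} it gives $\liminf_n\inf_{\mathcal A_n}\beta_n\ge\bar\Phi(z_\alpha-\theta)$. The reverse inequality is a special case of the second assertion, which we now prove.

\emph{The prior.} Fix $\theta'\in(\theta,M/\sqrt2)$ and define $\varepsilon>0$ by $n\varepsilon^2\|p\|=\sqrt2\,\theta'$. Then $\varepsilon\to0$ and $n\varepsilon^2p(0)\to0$. Let $\xi(k)$ be i.i.d.\ uniform signs, and put
$$\bar\xi=\sum_kp(k)\xi(k),\qquad q_\xi(k)=p(k)\big(1+\varepsilon(\xi(k)-\bar\xi)\big).$$
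For large $n$, $q_\xi$ is a pmf and $q_\xi\le2p$. Since $E\bar\xi^2=\|p\|^2\to0$, we have $n\|q_\xi-p\|^2=(\sqrt2\,\theta'+o_P(1))\|p\|$. Also $M_I(q_\xi-p)\le2\varepsilon p(I)$, and Doob's inequality gives $EM_I(q_\xi-p)^2\le C\varepsilon^2p(0)p(I)$. By Lemma \ref{lem:upper},
$$n\|q_\xi-p\|^2-n\dist^2(q_\xi,\cC)=nD(q_\xi-p,\cC-p)=o_P(s).$$
So $q_\xi\in\mathcal A_n$ with probability tending to one. By \eqref{eq:shift}, $V_n$ tends in law to $N(0,1)$ under $p$, and to $N(\theta',1)$ under the mixture over $\xi$.

\emph{The likelihood ratio.} Let $\Lambda_n$ be the likelihood ratio of the mixture with respect to $p$. Put $a=n\varepsilon^2$ and $\Gamma=\Gamma(p)$. The eigenvalues $\nu_j$ of $\Gamma$ satisfy $\nu_j\le p(0)$ and $\sum_j\nu_j^2\le\|p\|^2$. Let $\xi'$ be an independent copy of $\xi$, and let $\eta$ be an independent standard normal sequence. Using $\cosh t\le e^{t^2/2}$ twice, we get
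\begin{align*}
E_p\Lambda_n^2&=E\big(1+\varepsilon^2\langle\xi',\Gamma\xi\rangle\big)^n\le Ee^{a^2\|\Gamma\xi\|^2/2}=Ee^{a\langle\xi,\Gamma\eta\rangle}\\
&\le Ee^{a^2\|\Gamma\eta\|^2/2}=\prod_j(1-a^2\nu_j^2)^{-1/2}\le e^{\theta'^2}+o(1).
\end{align*}
Let $f(t)=e^{\theta't-\theta'^2/2}$ and $f_K=\min(f,K)$. For $N$ standard normal we have $Ef(N)^2=e^{\theta'^2}$. The two limit laws of $V_n$ give $E_pf_K(V_n)^2\to Ef_K(N)^2$ and $E_p\Lambda_nf_K(V_n)\to Ef(N)f_K(N)$. Hence
$$\limsup_nE_p\big(\Lambda_n-f_K(V_n)\big)^2\le E\big(f(N)-f_K(N)\big)^2,$$
and the right-hand side tends to zero as $K\to\infty$. For $\kappa=f(z_\alpha)$ we have $\psi_n\Lambda_n\le\kappa\psi_n+(\Lambda_n-\kappa)_+$. Therefore
$$\limsup_n\inf_{q\in\mathcal A_n}E_q\psi_n\le\limsup_nE_p\psi_n\Lambda_n\le\kappa\alpha+E(f(N)-\kappa)_+=\bar\Phi(z_\alpha-\theta').$$
Letting $\theta'\downarrow\theta$ completes the proof. \hfill$\Box$

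\end{document}
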